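# Minimum Volume Enclosing Ellipsoids of Balls: Lower Bounds for Oblivious Second-Order Cone Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well second-order cone constraints can express that an ellipsoid contains a ball in \(\mathbb R^d\). We consider *oblivious* formulations, in which the constraints for the ball may use arbitrary auxiliary variables but do not depend on the rest of the input. For one ball and finitely many points, in the standard lifted variables, a single second-order cone determines the volume of the minimum volume enclosing ellipsoid within a factor \((1+\epsilon^*+o(1))^d\), where \(\epsilon^*\approx0.0534\). We prove that this constant is optimal. For fixed \(\epsilon<\epsilon^*\) and large \(d\), no oblivious relaxation by \(\exp(d^{1/500})\) linear matrix inequalities of order at most \(d^{1/500}\) achieves the factor \((1+\epsilon)^d\). In the triangular variables, which give an exact second-order cone program for points, every oblivious system of this size errs on some input by a factor of at least \(1.001^d\). Both bounds follow from a theorem on the spectral norm ball: every relaxation of this size contains matrices with a constant fraction of their eigenvalues out of range.

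## 1 Introduction

For a compact set \(S\subseteq\mathbb R^d\) with full-dimensional convex hull, let \(\mathrm{MVEE}(S)\) be the enclosing ellipsoid of least volume. An enclosing ellipsoid is a \((1+\epsilon)\)-approximation if its volume is at most \((1+\epsilon)^d\operatorname{vol}\mathrm{MVEE}(S)\). We write \(B\) for the unit ball and \(\omega_d\) for its volume.

Kumar and Yıldırım [15] showed that column generation finds a \((1+\epsilon)\)-approximation from a core set of \(O(d\log d+d/\epsilon)\) points. Later work improved the size bound [3, 21] and treated inputs consisting of ellipsoids [24]. For balls, [15] mentions a second route: a second-order cone program (SOCP) with additional constraints, in place of the semidefinite formulation. This is plausible, since for points the problem is an SOCP (see Section 2, and [19] for the dual problem).

Known results limit this route only at high accuracy. Fawzi [9] proved that the cone of \(3\times3\) positive semidefinite matrices has no exact SOCP representation, and Averkov [1] extended this to larger blocks. Exponential-type lower bounds for approximating semidefinite constraints are due to Braun, Fiorini, Pokutta and Steurer [4], Fawzi [10], and Song and Parrilo [20]. Such bounds show that a small relaxation contains a matrix with *one* eigenvalue out of range. Once the trace is bounded, one bad eigenvalue changes the volume by a factor \(O(\sqrt d)\), which is negligible next to \((1+\epsilon)^d\). A lower bound at fixed \(\epsilon\) needs \(\Omega(d)\) bad eigenvalues. We know of no earlier superpolynomial bound of this kind, even for linear programs.

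In this paper, we prove such a bound with the optimal approximation constant. Let

\[
\gamma:=\max_{x\ge1}\frac{\log x}{(2x-1)^2}\approx0.1040,\qquad \epsilon^*:=e^{\gamma/2}-1\approx0.0534. \tag{1}
\]

Our inputs consist of \(B\) and a finite set \(X\) of points, that is, balls of radius zero. The points and the objective are handled exactly, and \(B\) is replaced by constraints that do not depend on \(X\). Call a system *light* if it has at most \(\exp(d^{1/500})\) linear matrix inequalities, each of order at most \(d^{1/500}\). For large \(d\), this includes all linear programs and SOCPs of polynomial or quasi-polynomial size. We prove the following for large \(d\).

- In the lifted variables of [15], one second-order cone achieves accuracy \(\epsilon^*+o(1)\), and no light relaxation achieves a fixed \(\epsilon<\epsilon^*\) (Lemma 2.2 and Theorem 3.2).
- In the triangular variables, no light system has error below \(1.001^d\) on all inputs, whether it is a relaxation, a restriction, or neither (Theorem 3.3).

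Some restriction such as obliviousness is necessary, because a core set replaces \(B\) by polynomially many points that depend on \(X\). Our results show that this adaptivity of column generation is essential in both sets of variables.

The proof follows the plan of Lee, Raghavendra and Steurer [16]: approximate nonnegative functions by sums of low-degree squares, then apply a linear functional that is nonnegative on them. Hypercontractivity was used for approximations of the semidefinite cone in [10]. The main new ingredient is our functional, which averages over the unitary conjugates of two projections, one of them *oblique*.

Section 2 defines the formulations and proves the upper bound. Section 3 proves the lower bounds, and Section 4 discusses their scope. An approximation lemma in Gaussian space is proved in the Appendix.

## 2 Formulations as a Conic Optimization Problem

Throughout, \(\|\cdot\|\) is the Euclidean or spectral norm, \(\|\cdot\|_F\) is the Frobenius norm, and \(\|\cdot\|_p\) is an \(L^p\) norm for a probability measure. Logarithms are natural.

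**Definition 2.1** A set \(\mathcal C\) has an \((r,s)\)-*description* if it is a coordinate projection of

\[
\{\xi\in\mathcal A:\ A_1(\xi)\succeq0,\ \dots,\ A_r(\xi)\succeq0\},
\]

where \(\mathcal A\) is an affine subspace of any finite dimension and each \(A_j\) is an affine map into real symmetric matrices of order at most \(s\). The set is *light* if it has such a description with \(s\le d^{1/500}\) and \(\log r\le d^{1/500}\).

A second-order cone of dimension \(n\) can be expressed by \(O(n)\) blocks of order at most two. So can a lower bound on the geometric mean of \(n\) nonnegative variables [2].

**Lifted variables.** Put \(\bar x=(x,1)\). For a positive definite matrix \(M\) of order \(d+1\), let

\[
V(M):=\omega_d\,d^{d/2}(d+1)^{-(d+1)/2}(\det M)^{-1/2}.
\]

The standard lifting ([14], and [15, Section 2] for finite sets) gives

\[
\operatorname{vol}\mathrm{MVEE}(S)=\min\{V(M):\ M\succ0,\ \bar x^TM\bar x\le1\text{ for all }x\in S\}. \tag{2}
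\]

A *relaxation* is a set \(\mathcal C\) that contains every \(M\succeq0\) with \(\bar x^TM\bar x\le1\) on \(B\). It gives the following lower estimate of \(\operatorname{vol}\mathrm{MVEE}(B\cup X)\):

\[
v(\mathcal C,X):=\inf\{V(M):\ M\in\mathcal C,\ M\succ0,\ \bar p^TM\bar p\le1\text{ for all }p\in X\}.
\]

**Triangular variables.** Every ellipsoid has the form \(E(L,b)=\{x:\|Lx-b\|\le1\}\), where \(L\) is lower triangular with positive diagonal. Its volume is \(\omega_d/\prod_iL_{ii}\), so the problem for points is an SOCP in \((L,b)\). For any set \(\mathcal C\) of pairs \((L,b)\), let

\[
v_\triangle(\mathcal C,X):=\inf\{\operatorname{vol}E(L,b):\ (L,b)\in\mathcal C,\ X\subseteq E(L,b)\},
\]

where \(L\) ranges over matrices of the above form and \(\inf\emptyset=\infty\).

Our hard inputs come from the following observation.

**Lemma 2.1** *Let \(E\) be an ellipsoid with semiaxes \(a_1,\dots,a_d\), and let \(X\) consist of the \(2d\) endpoints of its principal axes. Then*

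\[
\operatorname{vol}\mathrm{MVEE}(B\cup X)\ge\operatorname{vol}E\cdot\prod_i\max(1,1/a_i).
\]

**Proof.** Let \(u_i\) be the unit axis directions. An enclosing ellipsoid \(\{x:(x-c)^TQ(x-c)\le1\}\) contains a segment of half-length \(\max(1,a_i)\) parallel to \(u_i\). Hence \(u_i^TQu_i\le\max(1,a_i)^{-2}\). Hadamard's inequality \(\det Q\le\prod_iu_i^TQu_i\) completes the proof. ∎

**Lemma 2.2** *The set \(\mathcal C_0=\{M:\|2M-I\|_F\le\sqrt{d+1}\}\) is a relaxation. For every finite \(X\),*

\[
\operatorname{vol}\mathrm{MVEE}(B\cup X)\le2\sqrt{d+1}\,e^{\gamma(d+1)/2}\,v(\mathcal C_0,X)=(1+\epsilon^*+o(1))^d\,v(\mathcal C_0,X).
\]

**Proof.** Suppose that \(M\succeq0\) and \(\bar x^TM\bar x\le1\) on \(B\). By symmetry and convexity, the quadratic form of \(M\) is at most one on \(B\times[-1,1]\). Thus \(M\preceq I\) and \(M\in\mathcal C_0\).

Now let \(M\in\mathcal C_0\) be positive definite and feasible for \(X\), with eigenvalues \(\mu_i\). Obtain \(M_1\) by replacing each \(\mu_i\) with \(\min(\mu_i,1)\). By (1),

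\[
\log\frac{\det M}{\det M_1}\le\gamma\sum_i(2\mu_i-1)^2\le\gamma(d+1).
\]

Define \(M_2\) by \(M_2^{-1}=(1+1/d)M_1^{-1}+(d+1)e_{d+1}e_{d+1}^T\). Since \(M_2\preceq M\), it is feasible for \(X\). For \(x\in B\), we have

\[
\bar x\bar x^T\preceq(1+1/d)I+(d+1)e_{d+1}e_{d+1}^T\preceq M_2^{-1},
\]

so \(M_2\) is also feasible for \(B\). Finally, \(\det M_1/\det M_2\le(1+1/d)^{d+1}(1+d)\le4(d+1)\). The claim follows from (2). ∎

## 3 An Almost Positive Operator and the Lower Bounds

We work with complex \(N\times N\) matrices and return to \(\mathbb R^d\) at the end. Let \(\mathrm{Gr}_m\) be the set of orthogonal projections of rank \(m\), with its invariant probability measure. For any idempotent \(P\) of rank \(0<m<N\), Hermitian or not, put

\[
P^\circ:=\frac{P-(m/N)I}{\sqrt{(m/N)(1-m/N)}},\qquad\text{so that}\quad\operatorname{tr}P^\circ=0,\quad\operatorname{tr}\big((P^\circ)^2\big)=N.
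\]

A *polynomial* is a complex polynomial in the matrix entries. It is *real* if it is real-valued on Hermitian matrices. The spaces \(L^2(\mathrm{Gr}_m)\) are real, and operators on them act on vector-valued functions coordinatewise.

Our goal is a linear operator \(\Lambda\) that fixes constants and maps a family of matrices inside the spectral norm ball to a family outside it. By convexity, \(\Lambda\) cannot preserve positivity. It will, however, nearly preserve the positivity of each given function outside a very small set, and a light description tests too few functions to detect the difference. Sections 3.1 and 3.2 supply the two ingredients, Section 3.3 constructs \(\Lambda\), and Section 3.4 derives the theorems.

### 3.1 Smoothing and Sums of Squares

**Lemma 3.1** *Let \(1\le m\le N/2\) and \(0<\tau<1/2\). There is a self-adjoint contraction \(J\) on \(L^2(\mathrm{Gr}_m)\) with the following properties.*

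*(a) \(J1=1\), and \(JP^\circ=\lambda P^\circ\) for some \(\lambda\in[1-2\tau,1]\).*

*(b) For each integer \(\ell\ge1\) and measurable \(a:\mathrm{Gr}_m\to[0,1]\), there is a finite sum \(F\) of squares of real polynomials of degree at most \(C_\tau\ell^7\) such that \(\|Ja-F\|_2\le9e^{-\ell}\). The constant \(C_\tau\) depends only on \(\tau\).*

**Proof.** Let \(G,G_1\) be independent \(N\times m\) standard complex Gaussian matrices, and let \(G'=\sqrt{1-\tau^2}\,G+\tau G_1\). Write \(P(G)\) for the projection onto the column space of \(G\). Define

\[
(Ja)(P):=\mathbb E\,[\,a(P(G'))\mid P(G)=P\,].
\]

This is a self-adjoint Markov operator that commutes with unitary conjugation. The value of \(JP^\circ\) at \(P\) is traceless and commutes with the stabilizer of \(P\). It therefore equals \(\lambda P^\circ\) for a constant \(\lambda\). Taking the inner product with \(P^\circ\) gives

\[
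(1-\lambda)\,m(1-m/N)=\mathbb E\operatorname{tr}\big((I-P(G))P(G')\big)\ge0.
\]

Write \(P(G')=G'G'^+\) using the pseudoinverse. We have \(\mathbb E\|(I-P(G))G'\|_F^2=\tau^2m(N-m)\). The mean of the complex inverse Wishart distribution gives \(\mathbb E\|G'^+\|_F^2=m/(N-m)\). By the Cauchy–Schwarz inequality, the displayed expectation is at most \(\tau m\). This proves (a).

Apply Lemma 5.1 to the function \(G\mapsto a(P(G))\). It gives a real-valued polynomial \(p\) of degree \(k\le C_\tau\ell^7\) in the real coordinates of \(G\) such that

\[
\big\|\mathbb E[a(P(G'))\mid G]-p(G)^2\big\|_2\le9e^{-\ell}.
\]

Moreover, \(p\) is invariant under right multiplication of \(G\) by unitary matrices. By the first fundamental theorem for the unitary group [23], \(p(G)=q(GG^*)\) for a real polynomial \(q\) of degree at most \(k/2\). Put \(F(P)=\mathbb E[p(G)^2\mid P(G)=P]\). Then \(\|Ja-F\|_2\le9e^{-\ell}\).

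Let \(\Gamma\) be an \(N\times N\) standard complex Gaussian matrix, independent of a uniform \(P\in\mathrm{Gr}_m\). Both \(GG^*\) and \(P\Gamma\Gamma^*P\) have unitarily invariant laws. The nonzero eigenvalues of each are those of an \(m\times m\) Wishart matrix with \(N\) degrees of freedom. Hence the two laws agree, and conditioning on the range gives

\[
F(P)=\mathbb E_\Gamma\,q(P\Gamma\Gamma^*P)^2.
\]

This is an average of squares of real polynomials of degree at most \(k\) in \(P\). Factoring its Gram matrix expresses it as a finite sum of such squares. ∎

### 3.2 Comparison with Gaussian Matrices

Write \(\partial_{ij}=\partial/\partial z_{ij}\). Call a polynomial \(f(z)\) *harmonic* if

\[
\sum_i\partial_{ii}f=0\qquad\text{and}\qquad\sum_l\partial_{il}\partial_{lj}f=0\quad\text{for all }i,j. \tag{3}
\]

Let \(\kappa=\sqrt{N-1/N}\) and \(\mathcal V_m=\{\kappa P^\circ:P^2=P,\ \operatorname{rank}P=m\}\). Non-Hermitian idempotents are included.

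**Lemma 3.2** *Every real polynomial agrees on \(\mathcal V_m\) with a real harmonic polynomial of no larger degree.*

**Proof.** Use the Fischer inner product, in which multiplication by \(z_{ij}\) is adjoint to \(\partial_{ij}\). Among homogeneous polynomials of a given degree, the orthogonal complement of the harmonic ones consists of the polynomials \(q\operatorname{tr}z+\sum_{i,j}q_{ij}(z^2)_{ij}\), with homogeneous \(q,q_{ij}\). On \(\mathcal V_m\), we have \(\operatorname{tr}z=0\), and \(z^2\) is an affine function of \(z\). Such a polynomial therefore agrees on \(\mathcal V_m\) with one of lower degree. Induction gives a harmonic representative \(f\). The polynomial \(\overline{f(z^*)}\) is another one, and their average is real. ∎

Let \(D_1,D_2\) be complex matrices of norm at most \(C_0\). Let \(U\) be a Haar unitary matrix, and put \(Z_a=\kappa UD_aU^*\) for \(a=1,2\). For a permutation \(\pi\) of \(\{1,\dots,n\}\), define

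\[
\operatorname{tr}_\pi(Y_1,\dots,Y_n):=\sum_{i_1,\dots,i_n}\ \prod_t(Y_t)_{i_ti_{\pi(t)}}.
\]

The next lemma uses the connected expansion of Goulden, Guay-Paquet and Novak [11].

**Lemma 3.3** *Let \(3\le n\le\sqrt N\) and \(a\in\{1,2\}^n\). The joint cumulant of \(\operatorname{tr}(Y_1Z_{a_1}),\dots,\operatorname{tr}(Y_nZ_{a_n})\) equals \(\sum_\pi c(\pi,a)\operatorname{tr}_\pi(Y_1,\dots,Y_n)\), where*

\[
|c(\pi,a)|\le(C_0n^2N^{-1/6})^n.
\]

**Proof.** Call a sequence of transpositions \((u_1\,w_1),\dots,(u_j\,w_j)\) *monotone* if \(u_i<w_i\) and \(w_1\le\dots\le w_j\). The Weingarten formula [6], with the expansion of the Weingarten function in [17], states that

\[
\mathbb E\prod_t\operatorname{tr}(Y_tZ_{a_t})=\Big(\frac\kappa N\Big)^n\sum(-N)^{-j}\operatorname{tr}_\pi(Y_1,\dots,Y_n)\operatorname{tr}_\sigma(D_{a_1},\dots,D_{a_n}).
\]

The sum runs over all \(\pi\) and all monotone sequences of any length \(j\ge0\), with \(\sigma=\pi^{-1}(u_1\,w_1)\cdots(u_j\,w_j)\). There are at most \((n^2/2)^j\) sequences of length \(j\), so the sum converges absolutely.

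Each term factors over the orbits of the group generated by \(\pi\) and the transpositions. Monotone sequences on disjoint sets merge into a monotone sequence in exactly one way. By the moment–cumulant relation, the cumulant is therefore the sum of the terms for which this group is transitive.

The same group is generated by \(\sigma\) and the transpositions. In a transitive term, \(\sigma\) thus has at most \(\min(j+1,n)\) cycles. Consequently,

\[
|c(\pi,a)|\le C_0^nN^{-n/2}\sum_{j\ge0}(n^2/2)^jN^{\min(1,n-j)}\le C_0^nn^{2n}N^{1-n/2}.
\]

Finally, \(1-n/2\le-n/6\) for \(n\ge3\). ∎

Assume in addition that, for some \(0\le\rho\le\rho_0<1\),

\[
\operatorname{tr}D_1=\operatorname{tr}D_2=0,\qquad\operatorname{tr}D_1^2=\operatorname{tr}D_2^2=N,\qquad\operatorname{tr}D_1D_2=-\rho N. \tag{4}
\]

Let \(W_1,W_2\) be jointly Gaussian standard vectors in the Euclidean space of traceless Hermitian matrices, with cross-covariance \(-\rho\) times the identity. We have \(\mathbb EZ_a=0\) and

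\[
\mathbb E\operatorname{tr}(YZ_a)\operatorname{tr}(Y'Z_b)=\frac{\operatorname{tr}D_aD_b}{N}\Big(\operatorname{tr}YY'-\frac{\operatorname{tr}Y\operatorname{tr}Y'}N\Big).
\]

Thus polynomials of degree at most two have the same expectation under \((Z_1,Z_2)\) and \((W_1,W_2)\). The next lemma extends the comparison to much higher degree. It is essential that the error is relative.

**Lemma 3.4** *Assume (4), and let \(N\) be large in terms of \(C_0\) and \(\rho_0\). Let \(f_1,f_2,g_1,g_2\) be real harmonic polynomials of degree at most \(k\le N^{1/22}\), and put \(\phi_i(z,z')=f_i(z)g_i(z')\). Then*

\[
\big|\mathbb E(\phi_1\phi_2)(Z_1,Z_2)-\mathbb E(\phi_1\phi_2)(W_1,W_2)\big|\le\tfrac12\|\phi_1(W_1,W_2)\|_2\,\|\phi_2(W_1,W_2)\|_2 .
\]

**Proof.** Consider the formal power series

\[
\Theta(Y_1,Y_2):=\frac{\mathbb E\exp(\operatorname{tr}Y_1Z_1+\operatorname{tr}Y_2Z_2)}{\mathbb E\exp(\operatorname{tr}Y_1W_1+\operatorname{tr}Y_2W_2)}.
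\]

Let \(\Theta(\partial)\) result from replacing \((Y_1)_{ij}\) by \(\partial/\partial z_{ji}\) and \((Y_2)_{ij}\) by \(\partial/\partial z'_{ji}\). Taylor's formula gives, for every polynomial \(\phi\),

\[
\mathbb E\,\phi(Z_1,Z_2)=\mathbb E\,(\Theta(\partial)\phi)(W_1,W_2). \tag{5}
\]

The series \(\log\Theta\) consists of the cumulants of \((Z_1,Z_2)\) of order at least three. Hence \(\Theta\) has constant term one and no terms of degree one or two. Its part of degree \(n\) is a sum over set partitions of products of these cumulants, and there are at most \(n^n\) partitions. By Lemma 3.3, for \(3\le n\le4k\) this part equals

\[
\frac1{n!}\sum_{a,\pi}c'(\pi,a)\operatorname{tr}_\pi(Y_{a_1},\dots,Y_{a_n}),\qquad|c'(\pi,a)|\le(C_0n^3N^{-1/6})^n .
\]

Parts of degree above \(4k\) annihilate \(\phi=f_1f_2g_1g_2\).

Fix \(n\) and \(\pi\). Summing over \(a\) and using the product rule gives \(4^n\) terms, one for each assignment of the \(n\) derivatives to the four factors. If derivatives \(t\) and \(\pi(t)\) go to the same factor for some \(t\), the term vanishes by (3). This includes the case \(\pi(t)=t\).

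In every remaining term, each summation index occurs in exactly two different factors. Contracting two arrays over all their common indices gives an array whose Euclidean norm is at most the product of their norms. Apart from its coefficient, the term is therefore bounded pointwise by

\[
|\nabla^{n_1}f_1|\,|\nabla^{n_2}g_1|\,|\nabla^{n_3}f_2|\,|\nabla^{n_4}g_2|\le|\nabla^{n_1+n_2}\phi_1|\,|\nabla^{n_3+n_4}\phi_2|,\qquad\sum_in_i=n. \tag{6}
\]

Here \(|\nabla^jf|\) is the Euclidean norm of the array of \(j\)th derivatives. It can be computed along traceless Hermitian directions. Indeed, an orthonormal basis of these, together with \(I/\sqrt N\), is an orthonormal basis of \(\mathbb C^{N\times N}\), and derivatives along \(I\) vanish by (3).

The covariance of \((W_1,W_2)\) is at least \((1-\rho_0)\) times the identity, and \(\deg\phi_i\le2k\). A linear change of variables in identity (10) of the Appendix gives

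\[
\mathbb E|\nabla^j\phi_i|^2\le\Big(\frac{2k}{1-\rho_0}\Big)^j\,\mathbb E\,\phi_i^2
\]

under \((W_1,W_2)\). By (5), (6) and the Cauchy–Schwarz inequality, the difference in the lemma is at most \(\|\phi_1\|_2\|\phi_2\|_2\) times

\[
\sum_{n=3}^{4k}\Big(4C_0(4k)^3N^{-1/6}\sqrt{2k/(1-\rho_0)}\Big)^n .
\]

This sum tends to zero because \(k^{7/2}\le N^{7/44}=o(N^{1/6})\). ∎

### 3.3 Construction of the Operator

**Lemma 3.5** *Fix \(\delta_0>0\) and \(0<\theta<1\). For large \(N\) and any \(m,m'\in[\delta_0N,N/2]\), there is a linear map \(\Lambda:L^2(\mathrm{Gr}_{m'})\to L^2(\mathrm{Gr}_m)\) such that*

*(a) \(\|\Lambda\|\le3\) and \(\Lambda1=1\);*

*(b) \(\Lambda\) maps the function \(P'\mapsto P'^\circ\) to the function \(P\mapsto-\theta P^\circ\);*

*(c) \(\mathbb E\max(-\Lambda b,0)\le81\exp(-N^{1/160})\) for every measurable \(b:\mathrm{Gr}_{m'}\to[0,1]\).*

**Proof.** Choose \(\tau\in(0,1/2)\) with \((1-2\tau)^2\ge\sqrt\theta\). Let \(J,\lambda\) and \(J',\lambda'\) be given by Lemma 3.1 for \(m\) and \(m'\). Put \(\rho=\theta/(\lambda\lambda')\le\sqrt\theta\).

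We first construct an orthogonal projection \(P_0\) of rank \(m\) and an idempotent \(P_0'\) of rank \(m'\). Both are block diagonal, with \(\min(m,m')\) blocks equal to

\[
\begin{bmatrix}1&0\\0&0\end{bmatrix}\quad\text{in }P_0,\qquad\begin{bmatrix}y&1\\y(1-y)&1-y\end{bmatrix}\quad\text{in }P_0'.
\]

The matrix of larger rank has \(|m-m'|\) further diagonal ones, and all other entries are zero. Since \(\operatorname{tr}P_0P_0'=\min(m,m')\,y\), we can choose a real \(y\) with \(|y|\le1/\delta_0\) such that \(D_1=P_0^\circ\) and \(D_2=P_0'^\circ\) satisfy (4). Their norms are bounded in terms of \(\delta_0\).

Let \(\ell=\lceil N^{1/160}\rceil\) and \(k=\lceil C_\tau\ell^7\rceil\), so that \(2k\le N^{1/22}\) for large \(N\). For real polynomials \(F,F'\) of degree at most \(2k\), define

\[
\beta(F,F'):=\operatorname{Re}\mathbb E\,F(UP_0U^*)\,F'(UP_0'U^*).
\]

By Lemma 3.2, we may evaluate this using harmonic representatives in the variables \(\kappa P^\circ\) and \(\kappa P'^\circ\). Applying Lemma 3.4 with \(\phi_1=\phi_2\) to the representatives of \(f\) and \(g\) gives

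\[
\beta(f^2,g^2)\ge0\qquad\text{for real }f,g\text{ of degree at most }k. \tag{7}
\]

Let \(\tilde F,\tilde F'\) be harmonic representatives of \(F,F'\). Since \(UP_0U^*\) is uniform on \(\mathrm{Gr}_m\), Lemma 3.4 with \(\phi_1=\phi_2=\tilde F(z)\) gives \(\|\tilde F(W_1)\|_2^2\le2\|F\|_{L^2(\mathrm{Gr}_m)}^2\). The same argument with \(m\) and \(m'\) exchanged gives the corresponding bound for \(F'\). Lemma 3.4 with \(\phi_1=\tilde F(z)\) and \(\phi_2=\tilde F'(z')\) now yields

\[
|\beta(F,F')|\le\tfrac32\|\tilde F(W_1)\|_2\|\tilde F'(W_2)\|_2\le3\|F\|_{L^2(\mathrm{Gr}_m)}\|F'\|_{L^2(\mathrm{Gr}_{m'})}. \tag{8}
\]

In particular, \(\beta\) depends only on the restrictions of its arguments to \(\mathrm{Gr}_m\) and \(\mathrm{Gr}_{m'}\).

Let \(\Pi,\Pi'\) be the orthogonal projections onto polynomial functions of degree at most \(2k\). Define \(\Lambda\) by

\[
\langle a,\Lambda b\rangle=\beta(\Pi Ja,\Pi'J'b).
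\]

Part (a) follows from (8) and \(\beta(F,1)=\mathbb EF\).

For (b), average the conjugates of \(P_0'^\circ\) over the stabilizer of \(P_0\). The result is a traceless combination of \(P_0\) and \(I-P_0\), and by (4) it equals \(-\rho P_0^\circ\). By invariance of the Haar measure,

\[
\beta\big(F,\operatorname{tr}(YP'^\circ)\big)=-\rho\,\langle F,\operatorname{tr}(YP^\circ)\rangle
\]

for Hermitian \(Y\). Since \(J\) and \(\Pi\) are self-adjoint, \(\Lambda\) maps \(P'^\circ\) to \(-\rho\lambda\lambda'P^\circ=-\theta P^\circ\).

For (c), let \(a\) be the indicator of \(\{\Lambda b<0\}\). Lemma 3.1 gives sums of squares \(F,F'\) of degree at most \(2k\) within \(9e^{-\ell}\) of \(Ja\) and \(J'b\). They are also within \(9e^{-\ell}\) of \(\Pi Ja\) and \(\Pi'J'b\), and \(\|F\|_2\le2\). By (7) and (8),

\[
\langle a,\Lambda b\rangle=\beta(F,F')+\beta(\Pi Ja-F,\Pi'J'b)+\beta(F,\Pi'J'b-F')\ge-81e^{-\ell}.\qquad∎
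\]

### 3.4 Size of Formulations

We can now prove our result on the spectral norm ball.

**Theorem 3.1** *Fix \(0<\delta\le1/2\) and \(0<\alpha<\delta^{-1/2}\), and let \(N\) be large. Let \(\mathcal D\) be a set of Hermitian \(N\times N\) matrices that contains every \(H\) with \(\|H\|\le1\). Suppose that \(\mathcal D\) has an \((r,s)\)-description with \(s\le N^{1/400}\) and \(\log r\le N^{1/400}\). Then a uniformly random orthogonal projection \(P\) of rank \(\lfloor\delta N\rfloor\) satisfies*

\[
\Pr[\alpha P\in\mathcal D]\ge1-\exp(-N^{1/400}).
\]

The Frobenius ball of radius \(\sqrt N\) shows that \(\delta^{-1/2}\) cannot be increased.

**Proof.** Put \(m=\lfloor\delta N\rfloor\). Choose \(\alpha'\in(\alpha,\delta^{-1/2})\) and let \(\mu=\alpha'\delta\). Since \(\alpha'^2\delta<1\), we can choose \(\theta\in(0,1)\) such that \(\nu:=\alpha'\sqrt{\delta(1-\delta)}/\theta\) is less than \(\sqrt{1-\mu^2}\). Put \(m'=\lfloor(1-\mu)N/2\rfloor\) and

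\[
H(P'):=\alpha'\frac mN\,I-\frac{\alpha'}\theta\sqrt{\frac mN\Big(1-\frac mN\Big)}\,P'^\circ,\qquad P'\in\mathrm{Gr}_{m'}.
\]

The operator of Lemma 3.5 satisfies \((\Lambda H)(P)=\alpha'P\). As \(N\to\infty\), the two eigenvalues of \(H(P')\) tend to

\[
\mu-\nu\sqrt{\frac{1+\mu}{1-\mu}}>-1\qquad\text{and}\qquad\mu+\nu\sqrt{\frac{1-\mu}{1+\mu}}<1.
\]

For large \(N\), all the matrices \(H(P')\) therefore lie in a polytope inside the spectral norm ball. Lift its vertices to feasible points of the description of \(\mathcal D\), and let \(\mathcal Q\) be the convex hull of the lifts. Linear interpolation on a triangulation gives a continuous map \(\xi:\mathrm{Gr}_{m'}\to\mathcal Q\) such that \(\xi(P')\) projects to \(H(P')\).

We next rescale the blocks, in the spirit of [5]. Restrict each \(A_j\) to the orthogonal complement of the common kernel of its values on \(\mathcal Q\). This does not affect feasibility in the affine hull of \(\mathcal Q\). Let \(\xi_0\in\mathcal Q\) maximize \(\sum_j\log\det A_j\). After a congruence in each block, \(A_j(\xi_0)=I\). First-order optimality then gives

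\[
\sum_j\operatorname{tr}A_j\le rs\quad\text{on }\mathcal Q. \tag{9}
\]

Put \(\tilde\xi=\Lambda\xi\). Since \(\Lambda\) is linear and fixes constants, it commutes with affine maps. Hence, for almost every \(P\), the point \(\tilde\xi(P)\) lies in the affine hull of \(\mathcal Q\) and projects to \(\alpha'P\). Moreover, \(A_j(\tilde\xi)=\Lambda(A_j(\xi))\).

Let \(n=N^{1/400}\) and \(R=e^{3n}\), and note that \(rs\le e^{2n}\). By (9) and Lemma 3.5(a),

\[
\mathbb E\sum_j\|A_j(\tilde\xi)\|_F^2\le9(rs)^2.
\]

Thus all the \(A_j(\tilde\xi)\) have norm at most \(R\), except with probability at most \(9e^{-2n}\).

For each block, take an \(R^{-2}\)-net of its unit sphere. These nets have at most \(r(3R^2)^s\le e^{7n^2}\) elements in total. For each element \(u\), apply Lemma 3.5(c) to \(b=u^TA_j(\xi)u/(rs)\). Markov's inequality gives

\[
\Pr[u^TA_j(\tilde\xi)u<-1/R]\le81e^{5n}\exp(-N^{1/160}).
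\]

Since \(n^2=N^{1/200}\), a union bound applies. With probability at least \(1-e^{-n}\), we obtain \(A_j(\tilde\xi)\succeq-\eta I\) for every \(j\), where \(\eta=3/R\).

On this event, \((\tilde\xi+\eta\xi_0)/(1+\eta)\) is feasible. Hence \(\mathcal D\) contains \(H_1=(\alpha'P+\eta H_0)/(1+\eta)\), where \(H_0\) is the projection of \(\xi_0\) and \(\|H_0\|\le1\). Put \(t=(1+\eta)\alpha/\alpha'\), which stays bounded away from one for large \(N\). Then \(\alpha P=tH_1+(1-t)H_2\) with \(\|H_2\|\le\eta/(1-t)\le1\). Convexity gives \(\alpha P\in\mathcal D\). ∎

For Hermitian \(H\), let

\[
\widehat H:=\begin{bmatrix}\operatorname{Re}H&-\operatorname{Im}H\\\operatorname{Im}H&\operatorname{Re}H\end{bmatrix}.
\]

This real symmetric matrix has the eigenvalues of \(H\) with doubled multiplicities.

**Theorem 3.2** *Fix \(0<\epsilon<\epsilon^*\), and let \(d\) be large. There is a distribution on sets \(X\subseteq\mathbb R^d\) of \(2d\) points such that each light relaxation \(\mathcal C\) satisfies*

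\[
\operatorname{vol}\mathrm{MVEE}(B\cup X)>(1+\epsilon)^d\,v(\mathcal C,X)
\]

*with probability at least \(1-\exp(-d^{1/500})\).*

**Proof.** Let \(x_*\approx1.3745\) attain the maximum in (1), and put \(\alpha=2x_*-1>\sqrt2\). Since \(x_*^{1/(2\alpha^2)}=1+\epsilon^*\), we can choose \(\delta<\alpha^{-2}\) with \(x_*^{\delta/2}>1+\epsilon\).

Let \(N=\lfloor d/2\rfloor\), and pad \(\widehat H\) with a zero row and column if \(d\) is odd. Define

\[
Q(H):=\frac{I+\widehat H}2,\qquad M(H):=\frac1{d+1}\begin{bmatrix}d\,Q(H)&0\\0&1\end{bmatrix}.
\]

Choose \(P\in\mathrm{Gr}_m\) uniformly, where \(m=\lfloor\delta N\rfloor\). The matrix \(Q(\alpha P)\) has the eigenvalue \(x_*\) with multiplicity \(2m\), and its other eigenvalues equal \(1/2\). Let \(X\) consist of the endpoints of a system of principal axes of

\[
E=\{x:x^TQ(\alpha P)x\le1\}.
\]

If \(\|H\|\le1\), then \(0\preceq Q(H)\preceq I\), so \(M(H)\in\mathcal C\). Theorem 3.1 therefore applies to \(\mathcal D=\{H:M(H)\in\mathcal C\}\). With the stated probability, \(M(\alpha P)\in\mathcal C\). This matrix is positive definite and feasible for \(X\), so

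\[
v(\mathcal C,X)\le V(M(\alpha P))=\operatorname{vol}E.
\]

By Lemma 2.1, \(\operatorname{vol}\mathrm{MVEE}(B\cup X)\ge x_*^m\operatorname{vol}E\). Since \(m/d\to\delta/2\), we have \(x_*^m>(1+\epsilon)^d\) for large \(d\). ∎

The last theorem assumes no inclusion between \(\mathcal C\) and the true feasible set. In particular, it covers formulations that always return an enclosing ellipsoid.

**Theorem 3.3** *Let \(d\) be large, and let \(\mathcal C\) be any light set of pairs \((L,b)\). There is a set \(X\) of \(2d\) points for which \(v_\triangle(\mathcal C,X)\) and \(\operatorname{vol}\mathrm{MVEE}(B\cup X)\) differ by a factor of at least \(1.001^d\).*

**Proof.** Suppose not. Put \(\epsilon=0.001\) and \(N=\lfloor d/4\rfloor\). For Hermitian \(H\) of order \(N\), let

\[
L_H:=\frac12\begin{bmatrix}I&0\\\frac32\widehat H&I\end{bmatrix}\oplus\frac12I_{d-4N}.
\]

Each eigenvalue \(y\) of \(\widehat H\) contributes the two singular values \(\frac18(\sqrt{9y^2+16}\pm3|y|)\). The larger is at most one for \(|y|\le1\), and equals \(3/2\) for \(y=16/9\).

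Define

\[
\mathcal D:=\big\{H:\ \|L-L_H\|_F^2\le2\epsilon d\text{ and }(\det L)^{1/d}\ge\tfrac13\text{ for some }(L,b)\in\mathcal C\big\},
\]

where \(L\) is lower triangular with nonnegative diagonal. This adds \(O(d^2)\) blocks of order at most two to the description of \(\mathcal C\).

We claim that \(\mathcal D\) contains every \(H\) with \(\|H\|\le1\). Let \(X=\{\pm L_H^{-1}e_i:1\le i\le d\}\). Then \(B\cup X\subseteq E(L_H,0)\). By our supposition, some \((L,b)\in\mathcal C\) satisfies \(X\subseteq E(L,b)\) and

\[
\det L\ge(1+\epsilon)^{-d}\det L_H\ge3^{-d}.
\]

The matrix \(T=LL_H^{-1}\) is triangular with positive diagonal, so \(\operatorname{tr}T\ge d(\det T)^{1/d}\ge d(1-\epsilon)\). Its columns have norm at most one, because \(\|\pm Te_i-b\|\le1\). Therefore

\[
\|L-L_H\|_F^2\le\|T-I\|_F^2\le2\epsilon d,
\]

which proves the claim.

Apply Theorem 3.1 with \(\delta=1/4\) and \(\alpha=16/9\). We obtain \(P\) and a pair \((L,b)\in\mathcal C\) that defines an ellipsoid and satisfies \(\|L-L_{\alpha P}\|_F^2\le2\epsilon d\). The matrix \(L_{\alpha P}\) has \(d/8-O(1)\) singular values equal to \(3/2\). By Mirsky's inequality [12], the squared differences between the ordered singular values of \(L\) and \(L_{\alpha P}\) sum to at most \(2\epsilon d\). Thus at least \(d/8-32\epsilon d-O(1)\ge0.09d\) singular values of \(L\) are at least \(5/4\).

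Let \(X\) now consist of the axis endpoints of \(E(L,b)\). Lemma 2.1 gives

\[
\operatorname{vol}\mathrm{MVEE}(B\cup X)\ge(5/4)^{0.09d}\operatorname{vol}E(L,b)>(1+\epsilon)^d\,v_\triangle(\mathcal C,X),
\]

a contradiction. ∎

## 4 Discussion

For one ball and a set of points, Lemma 2.2 and Theorem 3.2 identify \(\epsilon^*\) as the asymptotically best accuracy of a light oblivious relaxation in the lifted variables. Column generation reaches any fixed accuracy with polynomially many constraints, because it chooses them after seeing the input. Theorem 3.2 also holds for balls of positive radius. One replaces each point by a small nearby ball inside \(E\), whose exact constraint is still satisfied by \(M(\alpha P)\).

Our lower bounds do not address other encodings of an ellipsoid, or constraints that depend jointly on several input objects. They are asymptotic, and the exponent \(1/500\) has not been optimized. A net of the sphere gives any fixed accuracy with \(\exp(O(d))\) linear constraints, and we do not know whether \(\exp(\Omega(d))\) cones are necessary. The optimal constant in the triangular variables is also open.

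## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM J. Appl. Algebra Geom.* 3, 2019.

[2] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[3] A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

[4] G. Braun, S. Fiorini, S. Pokutta, and D. Steurer. Approximation limits of linear programs (beyond hierarchies). *Math. Oper. Res.* 40, 2015.

[5] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153, 2015.

[6] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.

[7] J. B. Epperson. The hypercontractive approach to exactly bounding an operator with complex Gaussian kernel. *J. Funct. Anal.* 87, 1989.

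[8] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178, 2020.

[9] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Math. Program.* 175, 2019.

[10] H. Fawzi. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46, 2021.

[11] I. P. Goulden, M. Guay-Paquet, and J. Novak. Monotone Hurwitz numbers and the HCIZ integral. *Ann. Math. Blaise Pascal* 21, 2014.

[12] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[13] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[14] L. G. Khachiyan and M. J. Todd. On the complexity of approximating the maximal inscribed ellipsoid for a polytope. *Math. Program.* 61, 1993.

[15] P. Kumar and E. A. Yıldırım. Approximate minimum volume enclosing ellipsoids using core sets. Manuscript, April 2003.

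[16] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proc. STOC*, 2015.

[17] S. Matsumoto and J. Novak. Jucys–Murphy elements and unitary matrix integrals. *Int. Math. Res. Not.*, 2013.

[18] E. Nelson. The free Markoff field. *J. Funct. Anal.* 12, 1973.

[19] G. Sagnol and R. Harman. Computing exact D-optimal designs by mixed integer second-order cone programming. *Ann. Statist.* 43, 2015.

[20] D. Song and P. A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. *Math. Program.* 198, 2023.

[21] M. J. Todd. *Minimum-Volume Ellipsoids: Theory and Algorithms*. SIAM, 2016.

[22] F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.* 32, 1979.

[23] H. Weyl. *The Classical Groups*. Princeton University Press, 1939.

[24] E. A. Yıldırım. On the minimum volume covering ellipsoid of ellipsoids. *SIAM J. Optim.* 17, 2006.

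## 5 Appendix

We work with the standard Gaussian measure on a real Euclidean space of any finite dimension. Write \(h=\sum_lh_l\) for the Hermite decomposition by degree, and put \(\mathcal Nh=\sum_llh_l\) and \(T_zh=\sum_lz^lh_l\). For \(0\le z\le1\), we have \(T_zh(x)=\mathbb E_y\,h(zx+\sqrt{1-z^2}\,y)\).

We use three standard facts:

\[
\mathbb E|\nabla^jh|^2=\sum_ll(l-1)\cdots(l-j+1)\|h_l\|_2^2, \tag{10}
\]

\[
\|h_l\|_2\le(q-1)^{-l/2}\|h\|_q\qquad(1<q\le2), \tag{11}
\]

\[
\|T_zh\|_4\le\|h\|_4\qquad\big(z\in\mathbb C,\ \ |z|^2+\tfrac2{\sqrt3}|\operatorname{Im}z|\le1\big). \tag{12}
\]

Identity (10) follows by differentiating Hermite polynomials. Inequality (11) is a consequence of hypercontractivity [13, 18], and (12) is a case of complex hypercontractivity [7, 22]. The combination of (12) with a conformal map below follows Eskenazis and Ivanisvili [8].

**Lemma 5.1** *Let \(0<\tau<1\) and \(\sigma=\sqrt{1-\tau^2}\). For each integer \(\ell\ge1\) and measurable function \(a\) with values in \([0,1]\), there is a real-valued polynomial \(p\) of degree at most \(C_\tau\ell^7\) such that*

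\[
\|T_\sigma a-p^2\|_2\le9e^{-\ell}.
\]

*The constant \(C_\tau\) depends only on \(\tau\). Every orthogonal map that preserves \(a\) also preserves \(p\).*

**Proof.** Put \(F=T_\sigma a+e^{-\ell}\) and \(h=\sqrt F\le\sqrt2\). We bound the derivatives of \(h\) and then approximate \(h\) in \(L^4\).

Let \(a^x(y)=a(\sigma x+\tau y)\). Differentiating the Gaussian kernel gives, for \(j\ge1\),

\[
|\nabla^jF(x)|=(\sigma/\tau)^j\sqrt{j!}\,\|(a^x)_j\|_2 .
\]

Apply (11) with \(q=1+1/\ell\). Since \(0\le a\le1\) and \(F\ge e^{-\ell}\),

\[
\|(a^x)_j\|_2\le\ell^{j/2}F(x)^{\ell/(\ell+1)}\le e\,\ell^{j/2}F(x).
\]

Thus \(|\nabla^jF|\le j!\,(A/2)^jF\), where \(A=2e\sqrt\ell/\tau\).

The chain rule expresses \(\nabla^jh\) as a sum over set partitions of \(\{1,\dots,j\}\). The \(b\)th derivative of the square root at \(F\) has absolute value at most \(b!F^{1/2-b}\). A partition with block sizes \(j_1,\dots,j_b\) therefore contributes an array of norm at most \(\sqrt F\,(A/2)^j\,b!\prod_ij_i!\). The numbers \(b!\prod_ij_i!\) sum to \(j!\,2^{j-1}\), since they count the ways to order \(j\) elements and cut the resulting list into nonempty intervals. Hence

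\[
|\nabla^jh|\le j!\,A^j.
\]

Now use (10) with \(j=2\ell\). Treating the degrees \(l\ge4\ell\) and \(l<4\ell\) separately, we obtain

\[
\|\mathcal N^\ell h\|_2\le2^\ell(2\ell A)^{2\ell}+\sqrt2\,(4\ell)^\ell\le(16\ell^2A^2)^\ell.
\]

Let \(t=e^{-4}/(16\ell^2A^2)\) and \(g=(I-T_{1-t})^\ell h\). Since \(0\le1-(1-t)^l\le tl\), we have \(\|g\|_2\le e^{-4\ell}\). Also \(\|g\|_\infty\le2^{\ell+1}\), so

\[
\|g\|_4\le(\|g\|_2\|g\|_\infty)^{1/2}\le e^{-\ell}.
\]

The binomial expansion gives \(h-g=T_{1-t}u\) for a function \(u\) with \(\|u\|_\infty\le2^{\ell+1}\).

It remains to approximate \(T_{1-t}u\). For \(|w|<1\), put \(\psi(w)=1-\sqrt{1-w}\), and write \(\sqrt{1-w}=x+iy\) with \(x>0\). The condition \(|w|<1\) is equivalent to \((x^2+y^2)^2<2(x^2-y^2)\). By the Cauchy–Schwarz inequality,

\[
x^2+y^2+\tfrac2{\sqrt3}|y|\le\sqrt{2(x^2-y^2)}+\tfrac2{\sqrt3}|y|\le\sqrt{10/3}\;x<2x.
\]

Thus \(z=\psi(w)\) satisfies the condition in (12).

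Expand \(T_{\psi(w)}u=\sum_{n\ge0}w^np_n\). Because \(\psi(0)=0\), each \(p_n\) is a real linear combination of \(u_0,\dots,u_n\), and hence a polynomial of degree at most \(n\). Cauchy's estimate and (12) give \(\|p_n\|_4\le\|u\|_4\). Since \(\psi(1-t^2)=1-t\), the polynomial \(p=\sum_{n\le k}(1-t^2)^np_n\) satisfies

\[
\|T_{1-t}u-p\|_4\le2^{\ell+1}t^{-2}e^{-kt^2}.
\]

As \(t^{-2}=O_\tau(\ell^6)\), this is at most \(e^{-\ell}\) for some \(k\le C_\tau\ell^7\). Then \(\|h-p\|_4\le2e^{-\ell}\), and

\[
\|T_\sigma a-p^2\|_2\le e^{-\ell}+\|h-p\|_4\|h+p\|_4\le9e^{-\ell}.
\]

Every operation used to construct \(p\) commutes with orthogonal maps, which proves the last assertion. ∎
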